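# The Rate-Distortion Cost of Accumulating Clock Jitter for Sampled Cyclostationary Gaussian Processes with Memory

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study the lossy compression, under mean squared error, of samples of a wide-sense cyclostationary Gaussian process taken by a free-running clock. Earlier work represents an imperfect clock by a constant sampling interval that is incommensurate with the period of the source. Here the timing error is a random walk with steps of standard deviation $\sigma$, observed by neither the encoder nor the decoder. The samples then form a non-Gaussian source with a hidden state. For sources with finite memory and a twice continuously differentiable autocorrelation function, and under mild conditions on the steps, we prove that the rate-distortion function is $R_0(D)+\kappa(D)\sigma+o(\sigma)$ as $\sigma\to0$, and we determine $\kappa(D)$ exactly. This holds for every nominal sampling interval and every distortion between zero and the average source power. The constant results from a second reverse water-filling, performed over pairs of eigenmodes of the source. It lies between $1/2$ and $2/\pi$ times the phase-averaged square root of a lossy version of the timing Fisher information, and both extremes occur.

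## 1. Introduction

Communications signals are commonly modeled as continuous-time wide-sense cyclostationary (WSCS) Gaussian processes. A relay or recorder samples such a signal with its own oscillator and compresses the samples. With an ideal oscillator the samples are Gaussian. They are cyclostationary if the ratio of the sampling interval to the period is rational (*synchronous sampling*), and almost cyclostationary otherwise (*asynchronous sampling*).

The rate-distortion function (RDF) for synchronous sampling follows from Kipnis, Goldsmith and Eldar [1]. Asynchronous sampling was treated in [2] for memoryless samples and in [3] for samples with memory. The starting point of this work is [4], where Tan, Dabora and Poor express the asynchronous RDF as a limit superior of synchronous RDFs. They assume a diagonally dominant covariance, a small distortion, and a bounded delay that resets the sampling phase between blocks.

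The physical reason given in [3], [4] for studying an irrational ratio is clock jitter. Their model nevertheless has a perfect clock, whose phase both terminals can predict indefinitely. The timing error of a free-running oscillator instead diffuses like a random walk [5]. This raises two questions. Does the jitter-free formula describe a good physical clock? And how many additional bits does the jitter cost?

The difficulty is that jittered samples are not Gaussian: they form a composite source [6] whose hidden state is the clock phase. The classical bounds for such sources [7], [8] place the RDF between the conditional RDF and the conditional RDF plus the information that the source carries about the state. Recent work on Gaussian mixtures uses bounds of this type [9] or expands the RDF near zero rate [10]. Information rates of slowly varying signals were studied in, e.g., [11], and the RDF of the Wiener process itself is due to Berger [12]. These results do not determine the cost of a hidden state when some eigenmodes lie above the water level and others below it. In that case the state moves the very subspace that should be encoded.

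***Main Contributions:*** For finite-memory sources with a twice continuously differentiable autocorrelation function, we determine the RDF up to $o(\sigma)$, where $\sigma$ is the standard deviation of one clock step (Thm. 1). The limit $\sigma\to0$ recovers the jitter-free formula. The first correction is proportional to $\sigma$, rather than to the jitter variance, and its coefficient is explicit. The covariance may be singular, the distortion need not be small, and no delay is used. The main tool is an evaluation, up to $o(1)$ nats *per block*, of the rate-distortion Lagrangian of a Gaussian vector with a slightly perturbed random covariance (Thm. 2). Its converse holds against all reproduction distributions, and its direct part uses a non-Gaussian one. To our knowledge, neither theorem was known.

***Organization:*** Sec. 2 gives the model and the definitions, Sec. 3 states the results, Sec. 4 evaluates them in examples, and Sec. 5 concludes. The proofs are in the appendices.

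## 2. Preliminaries, Model and Problem Statement

### 2.1 Notations

Logarithms are natural. We write $a\vee b$, $a\wedge b$ and $a^+$ for the maximum, the minimum and the positive part. Functions of a symmetric matrix act on its eigenvalues, and a scalar added to a matrix stands for that multiple of the identity. The Euclidean, operator and Frobenius norms are $|\cdot|$, $\|\cdot\|$ and $\|\cdot\|_F$. A Gaussian law is denoted $\mathcal N(\cdot,\cdot)$. The letter $U$ always denotes a standard Gaussian variable or vector, independent of everything else.

### 2.2 Wide-Sense Cyclostationary Processes

Time is measured in periods of the source. The source $X(t)$ is a real zero-mean Gaussian process whose autocorrelation function $c(t,s)\triangleq\mathbb E X(t)X(s)$ satisfies the following assumption.

**(A1)** $c\in C^2(\mathbb R^2)$, $c(t+1,s+1)=c(t,s)$, and $c(t,s)=0$ whenever $|t-s|>\lambda_c$.

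The average power of the source is $D_{\max}\triangleq\int_0^1c(t,t)\,dt$.

### 2.3 Rate-Distortion Theory

The RDF $R(D)$ is the infimum of the rates of fixed-length codes whose mean squared error per sample is asymptotically at most $D$. For a stationary ergodic source with finite power, the coding theorem [6, Ch. 7] gives
$$R(D)=\inf_n\ \inf\Big\{\tfrac1nI(Z^n;Y^n):\ \mathbb E|Z^n-Y^n|^2\le nD\Big\},$$
which is convex and nonincreasing in $D$.

For a random vector $Z$ and side information $V$, define the Lagrangian
$$L(Z|V)\triangleq\inf_Y\Big\{I(Z;Y|V)+\tfrac12\mathbb E|Z-Y|^2\Big\},$$
and write $L(Z)$ when $V$ is constant. We use the following standard facts [6], [8], [13]. The quantity $L(Z|V)$ is the average of $L$ over the conditional laws of $Z$, and $0\le L(Z)\le\frac12\mathbb E|Z|^2$. With $Q$ ranging over probability measures,
$$L(Z)=\inf_Q\,\big\{-\mathbb E\log q_Q(Z)\big\},\qquad q_Q(z)\triangleq\int e^{-|z-y|^2/2}\,Q(dy).\tag{1}$$
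The chain rule gives the next inequalities, as well as their conditional versions:
$$L(Z|V)\le L(Z)\le L(Z|V)+I(Z;V),\tag{2}$$
$$L(Z_1)+L(Z_2|Z_1)\le L(Z_1,Z_2)\le L(Z_1)+L(Z_2).\tag{3}$$
If $Z\sim\mathcal N(0,\mathsf K)$, the infimum in (1) is attained at $Q_{\mathsf K}\triangleq\mathcal N(0,(\mathsf K-1)^+)$, and
$$L(Z)=\operatorname{tr}F(\mathsf K),\qquad F(x)\triangleq\tfrac12\big(\log(x\vee1)+x\wedge1\big),\qquad F'(x)=\frac1{2(x\vee1)}.\tag{4}$$
This is reverse water-filling at level $1$.

### 2.4 Problem Formulation

Fix a nominal sampling interval $T_s>0$, rational or irrational. The sequence to be compressed is
$$Z[i]\triangleq X(t_i),\qquad t_i\triangleq t_0+iT_s+\sigma(\xi_1+\dots+\xi_i).$$

**(A2)** The initial phase $t_0$ is uniform on $[0,1)$. The $\xi_i$ are i.i.d. with a density, mean $0$ and variance $1$, and $|\sigma\xi_i|\le T_s/2$. Their law may depend on $\sigma$, provided that $\mathbb E\xi_i^4$ stays bounded as $\sigma\to0$. The source, $t_0$ and the steps are independent.

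Gaussian steps are covered once they are truncated to satisfy this bound and rescaled to unit variance. The encoder sees only $Z[i]$, and the distortion is measured on $Z[i]$. We denote the RDF by $R_\sigma(D)$.

Fix an integer $\tau>2\lambda_c/T_s$. Given the sampling instants, groups of samples at least $\tau$ indices apart are independent. The phase $t_i \bmod 1$ is a stationary random walk on the circle, and it is mixing because its steps have a density. Hence $Z[i]$ is stationary and ergodic, and the coding theorem applies.

### 2.5 Relevant Spectral Definitions

Let $\mathsf K_n(\phi)\triangleq[c(\phi+iT_s,\phi+jT_s)]_{0\le i,j<n}$ be the covariance matrix under an ideal clock. Let $a_i$ and $u_i$ be its eigenvalues and orthonormal eigenvectors, and let primes denote derivatives in $\phi$.

**Lemma 1.** *Under (A1), the weak limits*
$$N_\phi\triangleq\lim_{n\to\infty}\frac1n\sum_i\delta_{a_i},\qquad \nu_\phi\triangleq\lim_{n\to\infty}\frac1{2n}\sum_{i,j}\big(u_i^T\mathsf K_n'(\phi)u_j\big)^2\,\delta_{(a_i,a_j)}$$
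*exist for every $\phi$, with uniformly bounded masses and supports. For each $x$, we have $\nu_\phi(\{(x,x)\})=0$ for almost every $\phi$.*

*Proof.* See Appendix A. ∎

The existence of $N_\phi$ is a standard Szegő-type fact; see, e.g., [14]. The measure $\nu_\phi$ records how strongly a timing shift couples two eigenmodes. Put $N\triangleq\int_0^1N_\phi\,d\phi$. For $0<D<D_{\max}$, define the water level $\theta$ and the jitter-free rate by
$$D=\int(a\wedge\theta)\,N(da),\qquad R_0(D)\triangleq\frac12\int\Big(\log\frac a\theta\Big)^+N(da).\tag{5}$$

Next, define symmetric functions $w$ and $r$ by setting, for $a\ge b\ge0$,
$$w(a,b)\triangleq\begin{cases}\theta(a+b-\theta),& b>\theta,\\[2pt] \theta a(a-b)/(a-\theta),& b\le\theta<a,\\[2pt] \infty,& a\le\theta,\end{cases}\qquad r(a,b)\triangleq\frac{ab}{w(a,b)}.\tag{6}$$
The functions $1/w$ and $r$ are locally bounded, and continuous except at $(\theta,\theta)$. Moreover, $r>1$ exactly when both modes are above the water level.

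**Definition 1.** The *pair spectrum* $\mu_\phi$ is the image of the measure $\nu_\phi/w$ under the map $r$.

For a finite, compactly supported measure $\mu$ on $[0,\infty)$, let $\mathsf R$ be multiplication by the variable on $L^2(\mu)$, and let $v\in L^2(\mu)$ be the constant function $1$. Define
$$M_\mu(z)\triangleq\int\frac{\mu(dr)}{r-z},\qquad H_\mu\triangleq\int\frac{\mu(dr)}{r\vee1},\qquad e_\mu(p)\triangleq\int_0^p\big\langle v,F'(\mathsf R+s\,vv^T)v\big\rangle\,ds .$$
If $\mu$ has finite support, then $e_\mu(p)=\operatorname{tr}F(\mathsf R+p\,vv^T)-\operatorname{tr}F(\mathsf R)$. By (4), this is the cost of adding one Gaussian component of variance $p$ to a source with covariance $\mathsf R$.

**Lemma 2.** *The function $e_\mu(p)$ is nondecreasing in $p$. It is continuous in $\mu$ under weak convergence on a common compact set. Furthermore,*
$$\tfrac12\log(1+pH_\mu)\le e_\mu(p)\le F(pH_\mu),\tag{7}$$
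$$\frac1\pi\int_0^\infty e_\mu(\omega^{-2})\,d\omega=\frac1{2\pi}\int_0^\infty\frac{\operatorname{Im}\sqrt{M_\mu(x+\mathrm i0)}}{x\vee1}\,dx,\tag{8}$$
*where the square root is taken in the closed first quadrant.*

*Proof.* See Appendix A. ∎

## 3. Results

**Theorem 1.** *Assume (A1) and (A2). For every $T_s>0$ and every $D\in(0,D_{\max})$,*
$$R_\sigma(D)=R_0(D)+\kappa(D)\,\sigma+o(\sigma)\qquad\text{as }\sigma\to0,$$
*where*
$$\kappa(D)=\frac1{2\pi}\int_0^1\!\!\int_0^\infty\frac{\operatorname{Im}\sqrt{M_{\mu_\phi}(x+\mathrm i0)}}{x\vee1}\,dx\,d\phi .\tag{9}$$
*With $H_\phi\triangleq H_{\mu_\phi}=\int d\nu_\phi/(ab\vee w)$,*
$$\frac12\int_0^1\sqrt{H_\phi}\,d\phi\ \le\ \kappa(D)\ \le\ \frac2\pi\int_0^1\sqrt{H_\phi}\,d\phi .\tag{10}$$

*Proof.* See Appendix C. ∎

**Corollary 1.** *Assume the hypotheses of Thm. 1.*

*(a) If $c(t,t+kT_s)$ is nonconstant in $t$ for some integer $k$, then $\kappa(D)>0$ for all sufficiently small $D$.*

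*(b) If $\mathsf K_n(\phi)\succeq\gamma>0$ for all $n$ and $\phi$, and $D\le\gamma$, then $\kappa(D)=\frac12\int_0^1\sqrt{J_\phi}\,d\phi$. Here $J_\phi\triangleq\lim_n\frac1{2n}\operatorname{tr}\big((\mathsf K_n^{-1}\mathsf K_n')^2\big)$ is the Fisher information per sample about the phase.*

*Proof.* (a) The phase-averaged mass of $\nu_\phi$ is $\frac12\sum_k\int_0^1\big(\frac d{dt}c(t,t+kT_s)\big)^2dt>0$. By Lemma 1, none of it lies at $(0,0)$. So the lower bound in (10) is positive for small $\theta$.

(b) Here $\theta=D$, and by Lemma 1 we have $r\ge1$ almost everywhere. Thus $H_\phi=\int d\nu_\phi/(ab)=J_\phi$. Since $\mathsf R\succeq1$, the lower bound in (7) is an equality, and hence so is the lower bound in (10). ∎

Part (b) covers the regime of diagonal dominance and small distortion considered in [4]. At larger distortions, $H_\phi$ takes the place of the Fisher information.

Thm. 1 is derived from a result on Gaussian mixtures that involves no sampling. Call a sequence of matrices *diffuse* if its Frobenius norms are bounded and its operator norms tend to $0$. The objects $\mathsf K$, $\Delta_k$, $h_k$, $\Gamma$ and $Z$ below depend on an index $n\to\infty$, which is suppressed.

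**(B1)** $\mathsf K\succeq0$ has bounded operator norm and eigenvalues $a_i$. For each $k\ge1$, $\Delta_k$ is symmetric and diffuse. There is a finite, compactly supported measure $\nu$ with $\nu(\{(1,1)\})=0$ such that, for every continuous $\alpha$ and with entries taken in an eigenbasis of $\mathsf K$,
$$\frac12\sum_{i,j}\alpha(a_i,a_j)(\Delta_k)_{ij}(\Delta_l)_{ij}\ \to\ \delta_{kl}\int\alpha\,d\nu .\tag{11}$$

**(B2)** For each $d$, the random vector $(h_1,\dots,h_d)$ converges in law, together with its second moments, to a vector of independent $\mathcal N(0,p_k)$ variables. Also, $\sum_kp_k<\infty$.

**(B3)** $\Gamma$ is a random symmetric matrix with $\mathsf K+\Gamma\succeq0$ and $\operatorname{ess\,sup}\|\Gamma\|\to0$, and
$$\lim_{d\to\infty}\limsup_n\,\mathbb E\Big\|\Gamma-\sum_{k\le d}h_k\Delta_k\Big\|_F^2=0 .$$

**Theorem 2.** *Assume (B1)–(B3), and let $Z\sim\mathcal N(0,\mathsf K+\Gamma)$ given $(\Gamma,h)$. Let $\mu$ be the image of $\nu/w$ under $r$, with $\theta=1$ in (6). Then*
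$$L(Z)=\operatorname{tr}F(\mathsf K)+\operatorname{tr}\big(F'(\mathsf K)\,\mathbb E\Gamma\big)+\sum_k\Big(e_\mu(p_k)-\tfrac12p_kH_\mu\Big)+o(1).$$

*Proof.* See Appendix B. ∎

The two theorems are connected as follows. Over $n\asymp1/\sigma$ samples, the clock drifts by an amount of order $n^{-1/2}$, which is just detectable. The evidence for the drift lies in products of pairs of Karhunen–Loève coefficients. Thm. 2 shows that sums of these products behave as a new Gaussian source, with variances $r(a,b)$ and water level $1$. The component of the drift at angular frequency $\sigma\omega$ adds a rank-one term of strength $\omega^{-2}$ to this source. Summing the resulting costs gives the left side of (8).

## 4. Numerical Evaluations and Discussion

**Relation to the ideal-clock model.** Each moment of $N_\phi$ is an average, over the visited phases, of a function continuous in the phase and in $T_s$. For irrational $T_s$ it follows that $N_\phi=N$, and that the measures of rational approximants converge to $N$ uniformly in $\phi$. So $R_0(D)$ equals the expression in [4, Thm. 2], and Thm. 1 justifies that expression as the limit for good physical clocks. For rational $T_s$ the limit is in general not the RDF at a fixed phase. Any jitter spreads the phase over the period, and all phases share one water level.

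**Pulse-amplitude modulation.** Let $T_s=1/4$ and $X(t)=\sum_kA_kg(t-k)+X_0(t)$. The symbols $A_k$ are i.i.d. $\mathcal N(0,P)$. The pulse is $g(t)=\sqrt{4/5}\,\sin^3(\pi t)$ on $[0,1]$ and zero elsewhere. The noise $X_0$ is independent, stationary and Gaussian, with variance $b$ and a $C^2$ autocorrelation that vanishes beyond lag $1/8$.

At every phase, the four samples of $g$ have squared norm $1$, and those of $g'$ have squared norm $9\pi^2/5$. With $a=b+P$, we get $N=\frac14\delta_a+\frac34\delta_b$. The measure $\nu_\phi$ has total mass $9\pi^2P^2/20$, carried by $(a,b)$ and $(b,a)$. The pair spectrum is therefore a single atom at $r=r(a,b)$, and (9) gives
$$\kappa=\frac{\sqrt H}2\quad(r\ge1),\qquad \kappa=\frac{\sqrt H}{\pi}\Big(\sqrt{1-r}+\frac{\arcsin\sqrt r}{\sqrt r}\Big)\quad(r<1).$$
For $a=1$ and $b=0.01$, the values are as follows.

| $D$ | $\theta$ | $R_0(D)$ | $r$ | $\kappa(D)$ | $\kappa/\sqrt H$ |
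|---|---|---|---|---|---|
| 0.0100 | 0.01 | 0.576 | 1 | 10.43 | 0.500 |
| 0.0125 | 0.02 | 0.489 | 0.495 | 8.50 | 0.579 |
| 0.0325 | 0.10 | 0.288 | 0.091 | 3.94 | 0.627 |
| 0.1325 | 0.50 | 0.087 | 0.010 | 1.33 | 0.636 |

Without noise, $r=0$ and the upper bound in (10) is attained: $\kappa(D)=\frac3{\sqrt5}\sqrt{P/(4D)-1}$. The coefficient then grows without bound as $D\to0$, whereas with a noise floor it saturates.

**Dependence on the nominal ratio.** Suppose that $\lambda_c<T_s/2$ and that $a(t)\triangleq c(t,t)>D$ for all $t$. Then $R_0(D)$ does not depend on $T_s$. By Corollary 1(b), $2\sqrt2\,\kappa$ is the $L^1[0,1]$ norm of $(\log a)'$ when $T_s$ is an integer, and its $L^2[0,1]$ norm when $T_s$ is irrational. Thus the distinction between synchronous and asynchronous sampling reappears in the coefficient of $\sigma$.

## 5. Conclusion

For smooth finite-memory WSCS Gaussian sources, we determined the RDF under random-walk clock jitter to first order in $\sigma$. The leading term is the jitter-free reverse water-filling formula, and the coefficient of $\sigma$ is a reverse water-filling over pairs of eigenmodes. The expansion is for fixed $D$, and we have not quantified its remainder.

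## Appendix A. Proofs of Lemmas 1 and 2

*Proof of Lemma 1.* Write $\mathsf K=\mathsf K_n(\phi)$. Let $\mathsf P$ be a fixed product of factors $\mathsf K$, $\mathsf K'$ and $\mathsf K''$. It is banded, with bounded entries. For all but a bounded number of indices $i$, we have $\mathsf P_{ii}=\Phi(\phi+iT_s)$, where $\Phi$ is continuous and $1$-periodic. This sequence has a Cesàro mean $\bar\Phi(\phi)$, by periodicity or by Weyl's equidistribution theorem. Approximation by step functions then gives, for continuous $f$,
$$\frac1n\sum_if(i/n)\,\mathsf P_{ii}\to\bar\Phi(\phi)\int_0^1f .\tag{A.1}$$
Taking $\mathsf P=\mathsf K^p$ and $\mathsf P=\mathsf K^p\mathsf K'\mathsf K^q\mathsf K'$ shows that all moments converge, so $N_\phi$ and $\nu_\phi$ exist. Likewise, $s_\phi(f)\triangleq\lim_n\frac1n\operatorname{tr}(f(\mathsf K)\mathsf K'')$ exists for continuous $f$, and $|s_\phi(f)|\le\text{const}\cdot\sup|f|$.

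Let $f[a,b]\triangleq(f(a)-f(b))/(a-b)$, with $f[a,a]\triangleq f'(a)$. For a polynomial $f$,
$$\frac d{d\phi}\operatorname{tr}\big(f(\mathsf K)\mathsf K'\big)=\operatorname{tr}\big(f(\mathsf K)\mathsf K''\big)+\sum_{i,j}f[a_i,a_j]\,(u_i^T\mathsf K'u_j)^2 .$$
The left side integrates to zero over a period. Hence
$$\int_0^1s_\phi(f)\,d\phi=-2\int_0^1\!\!\int f[a,b]\,d\nu_\phi\,d\phi,\tag{A.2}$$
and this extends to $f\in C^1$ by approximation. Take $f(a)=\epsilon\arctan((a-x)/\epsilon)$ and let $\epsilon\to0$. The left side tends to $0$, while $f[a,b]\ge0$ and $f[x,x]=1$. This proves the last claim. ∎

We record a consequence for $\theta=1$. Off the point $(1,1)$, we have $F'[a,b]=-1/(2(ab\vee w))$. Applying (A.2) to mollifications of $F'$ and using bounded convergence gives
$$\int_0^1s_\phi(F')\,d\phi=\int_0^1H_\phi\,d\phi .\tag{A.3}$$

*Proof of Lemma 2.* Monotonicity follows from $F'>0$. Each $\langle v,(\mathsf R+svv^T)^kv\rangle$ is a polynomial in $s$ and the moments of $\mu$. Uniform approximation of $F'$ by polynomials therefore gives continuity in $\mu$.

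It suffices to prove (7) for finitely supported $\mu$. Put $H=H_\mu$, $\Sigma=\mathsf R+pvv^T$ and $\tilde{\mathsf R}=\mathsf R\vee1$, so that $H=v^T\tilde{\mathsf R}^{-1}v$. Taking $Q=\mathcal N(0,\Lambda-1)$ in (1) gives
$$\operatorname{tr}F(\Sigma)=\min_{\Lambda\succeq1}\tfrac12\big(\log\det\Lambda+\operatorname{tr}\Lambda^{-1}\Sigma\big).$$
The choice $\Lambda=\tilde{\mathsf R}+tvv^T$ yields $e_\mu(p)\le\frac12\big(\log(1+tH)+\frac{pH}{1+tH}\big)$. The minimum of this bound over $t\ge0$ is $F(pH)$.

For the lower bound, every $\Lambda\succeq1$ satisfies
$$\operatorname{tr}\Lambda^{-1}\Sigma\ge\operatorname{tr}\Lambda^{-1}(\tilde{\mathsf R}+pvv^T)-\operatorname{tr}(1-\mathsf R)^+ .$$
Substituting this and minimizing over all $\Lambda\succ0$ gives $\operatorname{tr}F(\Sigma)\ge\operatorname{tr}F(\mathsf R)+\frac12\log(1+pH)$.

For (8) we use the classical rank-one spectral shift argument [15, Ch. 11]. Write $M=M_\mu$. The spectral measure of $\mathsf R+svv^T$ at $v$ has Stieltjes transform $M/(1+sM)$. Its integral over $0\le s\le p$ has transform $\log(1+pM)$, whose imaginary part is bounded. Stieltjes inversion gives
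$$e_\mu(p)=\frac1\pi\int_0^\infty F'(x)\arg\big(1+pM(x+\mathrm i0)\big)\,dx .$$
Now apply Tonelli's theorem and the identity $\int_0^\infty\arg(1+M/\omega^2)\,d\omega=\pi\operatorname{Im}\sqrt M$, valid for $\operatorname{Im}M\ge0$. ∎

## Appendix B. Proof of Thm. 2

The proof passes to a finite-dimensional Gaussian limit, an idea borrowed from Le Cam's local asymptotic theory [16]. The converse relies on the usual dual optimality condition for (1); see [6], [13]. The main task is to identify what an arbitrary reproduction point can achieve in the limit.

### B.1 Reduction to quadratic statistics

For $\mathsf K\succeq0$, let $\rho^{\mathsf K}_Q\triangleq q_Q/q_{Q_{\mathsf K}}$, and write $\rho^{\mathsf K}_y$ when $Q=\delta_y$. Define the *gain*
$$G_{\mathsf K}(Z)\triangleq\sup_Q\mathbb E\log\rho_Q^{\mathsf K}(Z)\ge0 .$$
Since $-\log q_{Q_{\mathsf K}}(z)=\frac12\log\det(\mathsf K\vee1)+z^TF'(\mathsf K)z$, Eqn. (1) gives
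$$L(Z)=\operatorname{tr}F(\mathsf K)+\operatorname{tr}\big(F'(\mathsf K)(\mathbb EZZ^T-\mathsf K)\big)-G_{\mathsf K}(Z).\tag{B.1}$$
Put $g_\mu(p)\triangleq\frac12pH_\mu-e_\mu(p)$. We must show that $G_{\mathsf K}(Z)\to\sum_kg_\mu(p_k)$. By Lemma 2, $0\le g_\mu(p)\le\frac12pH_\mu$, and so this sum is continuous in $\mu$.

For $\mathsf K\succ0$, completing the square in each eigendirection gives the identity of measures
$$\rho_y^{\mathsf K}\cdot\mathcal N(0,\mathsf K)=e^{-\Pi_{\mathsf K}(y)}\,\mathcal N\big((\mathsf K\wedge1)y,\ \mathsf K\wedge1\big),\qquad\Pi_{\mathsf K}(y)\triangleq\tfrac12y^T(1-\mathsf K)^+y .\tag{B.2}$$
In particular, $\int\rho_Q^{\mathsf K}\,d\mathcal N(0,\mathsf K)\le1$ for every $Q$.

We work in an eigenbasis of $\mathsf K$, and on a compact square containing all pairs $(a_i,a_j)$. Let $\alpha\circ\Delta$ be the matrix with entries $\alpha(a_i,a_j)\Delta_{ij}$. Call $\alpha$ *admissible* if it is bounded, Borel and continuous $\nu$-almost everywhere.

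**Lemma B.1.**

*(a) If $\alpha$ is admissible, then $\alpha\circ\Delta_k$ is diffuse and (11) holds for $\alpha$.*

*(b) Let $\mathsf A$ be symmetric and diffuse, and let $x$ be a sequence of vectors. If the variance of $U^T\mathsf AU-\operatorname{tr}\mathsf A+x^TU$ converges, then this variable converges in law to a centered Gaussian with the limiting variance.*

*(c) Given finitely many diffuse matrices, there are sets $\mathcal T$ with $\Pr(Z\in\mathcal T)\to1$ such that $|\mathsf D^Tz|^2-\operatorname{tr}\mathsf D^T\mathsf K\mathsf D\to0$, uniformly on $\mathcal T$, for each fixed linear combination $\mathsf D$ of these matrices.*

*Proof.* (a) Both claims hold for polynomials $\tilde\alpha$. By weak convergence, $\|(\alpha-\tilde\alpha)\circ\Delta_k\|_F^2\to2\int(\alpha-\tilde\alpha)^2d\nu$, which can be made arbitrarily small. The triangle and Cauchy–Schwarz inequalities finish the proof.

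(b) Diagonalize $\mathsf A$ and expand the characteristic function, using $\|\mathsf A\|\to0$.

(c) Given $\Gamma$, the mean of $|\mathsf D^TZ|^2$ is within $\|\Gamma\|\|\mathsf D\|_F^2$ of $\operatorname{tr}\mathsf D^T\mathsf K\mathsf D$, and its variance is $O(\|\mathsf D\|^2\|\mathsf D\|_F^2)$. Apply Chebyshev's inequality to the given matrices and their pairwise sums, and polarize. ∎

Fix $d$. Consider finitely many disjoint symmetric sets $C$, called *cells*, each with a symmetric admissible function $\alpha_C$ that vanishes off $C$. For $j=(k,C)$ with $k\le d$, define
$$\mathsf A_j\triangleq\alpha_C\circ\Delta_k,\qquad S_j(z)\triangleq\tfrac12\big(z^T\mathsf A_jz-\operatorname{tr}\mathsf A_j\mathsf K\big),$$
$$v_C\triangleq\int\alpha_C\,d\nu,\qquad r_C\triangleq\int\alpha_C^2\,ab\,d\nu .$$
From now on, $h=(h_1,\dots,h_d)$, and $\mathsf R$ is the diagonal matrix with entry $r_C$ at $j=(k,C)$.

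Given $(\Gamma,h)$, the mean of $S_j(Z)$ is $\frac12\operatorname{tr}\mathsf A_j\Gamma$. By (B3) and (11), this equals $v_Ch_k+o(1)$ in probability. The conditional covariance of $S(Z)$ tends to $\mathsf R$, uniformly in $\Gamma$. Lemma B.1(b) therefore gives
$$(h,S(Z))\to(h^\infty,\zeta)\ \text{ in law},\qquad\zeta_{k,C}=v_Ch^\infty_k+\sqrt{r_C}\,U_{k,C},\tag{B.3}$$
where $h^\infty$ is the limit in (B2). Let $\Sigma$ be the covariance of $\zeta$, and put $\mu'\triangleq\sum_Cv_C^2\delta_{r_C}$. By (4) and (B.1),
$$G_{\mathsf R}(\zeta)=\mathbb E\log\rho^{\mathsf R}_{Q_\Sigma}(\zeta)=\sum_{k\le d}g_{\mu'}(p_k).\tag{B.4}$$

In both parts of the proof, cells are obtained by splitting a region according to the interval in which $r(a,b)$ falls. The intervals have length at most $\epsilon$. Their endpoints differ from $0$ and $1$ and are not atoms of the image of $\nu$ under $r$. Cells of zero $\nu$-measure are discarded.

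### B.2 Converse: the upper bound on the gain

**Step 1: we may assume $\mathsf K\succeq\eta>0$.** Fix $\eta\in(0,1)$, and let $Z'$ be $Z$ plus independent $\mathcal N(0,(\eta-\mathsf K)^+)$ noise. We have $\rho_Q^{\mathsf K}=\rho_Q^{\mathsf K\vee\eta}$. As a function of the coordinates with $a_i\le1$, $\rho_Q^{\mathsf K}$ is a mixture of exponentials of affine functions, so its logarithm is convex. Jensen's inequality gives
$$G_{\mathsf K}(Z)\le G_{\mathsf K\vee\eta}(Z').$$
Assumptions (B1)–(B3) hold for $\mathsf K\vee\eta$, with $\nu$ replaced by its image under $(a,b)\mapsto(a\vee\eta,b\vee\eta)$. The resulting pair spectrum tends to $\mu$ as $\eta\to0$, because $r$ and $1/w$ are continuous off $(1,1)$. So it suffices to treat $\mathsf K\succeq\eta$.

**Step 2: the effect of one reproduction point.** Remove an open square centered at $(1,1)$, with $\nu$-null boundary and mass at most $\epsilon$. Split the rest into cells, and put $I_C\triangleq\int_Cd\nu/(ab)$.

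Call a cell *constrained* if its interval lies to the left of $1$, and then let $r_C$ be the right endpoint of the interval. Call the other cells *free*, and for them define $r_C\ge1$ by
$$\frac{I_C}{r_C}=\int_C\frac{d\nu}{ab\,(r\vee1)} .$$
Set $\alpha_C\triangleq\sqrt{r_C/I_C}\,\mathbf 1_C/(ab)$. This agrees with the earlier definition of $r_C$ and gives $v_C^2=r_CI_C$. Since $|r-r_C|\le\epsilon$ on $C$ and $1/w=r/(ab)$, we have $\mu'\to\mu$ as $\epsilon\to0$.

**Lemma B.2.** *There are sets $\mathcal T$ with $\Pr(Z\in\mathcal T)\to1$ such that, for every continuous, compactly supported $\lambda\ge0$,*
$$\limsup_n\ \sup_y\int_{\mathcal T}\lambda(S)\,\rho^{\mathsf K}_y\,d\mathcal N(0,\mathsf K)\ \le\ \sup_\psi\int\lambda\,\rho^{\mathsf R}_\psi\,d\mathcal N(0,\mathsf R).$$

*Proof.* On the closure of a constrained cell we have $r<1$, so $a\wedge b$ is bounded above by a constant less than $1$. For constrained $j$, the matrix
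$$\mathsf D_j\triangleq\frac{b\sqrt{(1-b)^+}}{(1-a)^++(1-b)^+}\circ\mathsf A_j$$
is therefore diffuse. Take $\mathcal T$ from Lemma B.1(c), applied to these matrices and to all $\mathsf A_j(\mathsf K\wedge1)^{1/2}$.

Consider any subsequence and any points $y=y_n$ along which the integral on the left has a positive limit. By (B.2), the integral equals
$$e^{-\Pi_{\mathsf K}(y)}\,\mathbb E\big[\lambda(S(\tilde Z))\mathbf 1_{\mathcal T}(\tilde Z)\big],\qquad\tilde Z\triangleq\bar y+(\mathsf K\wedge1)^{1/2}U,\qquad\bar y\triangleq(\mathsf K\wedge1)y .$$
Hence $\Pr(\tilde Z\in\mathcal T)$ stays bounded away from $0$. For diffuse $\mathsf D$,
$$|\mathsf D^T\tilde Z|^2=|\mathsf D^T\bar y|^2+\operatorname{tr}\mathsf D^T(\mathsf K\wedge1)\mathsf D+o(1)\big(1+|\mathsf D^T\bar y|\big)$$
in probability. Comparing this with the definition of $\mathcal T$ gives, for every linear combination $\mathsf D$ of the chosen matrices,
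$$|\mathsf D^T\bar y|^2=\operatorname{tr}\mathsf D^T(\mathsf K-1)^+\mathsf D+o(1).\tag{B.5}$$

*Fluctuations.* Write $\mathsf A_t=\sum_jt_j\mathsf A_j$ and $\bar s=\mathbb ES(\tilde Z)$. The variance of $t^TS(\tilde Z)$ is
$$|(\mathsf K\wedge1)^{1/2}\mathsf A_t\bar y|^2+\tfrac12\operatorname{tr}\big((\mathsf A_t(\mathsf K\wedge1))^2\big).$$
By (B.5), this is
$$\tfrac12\sum_{i,l}(\mathsf A_t)_{il}^2\big(a_ia_l-(a_i-1)^+(a_l-1)^+\big)+o(1).$$
Eqn. (6) gives $ab-(a-1)^+(b-1)^+=ab/(r\vee1)$. By the choice of $r_C$, the variance thus tends to $t^T(\mathsf R\wedge1)t$. Lemma B.1(b) gives $S(\tilde Z)-\bar s\to\mathcal N(0,\mathsf R\wedge1)$ in law. Since $\lambda$ has compact support, $\bar s$ is bounded. Passing to a further subsequence, we may write $\bar s\to(\mathsf R\wedge1)\psi$.

*Cost of the mean.* Let $t$ be supported on constrained indices. A diagonal point $(a,a)$ of a constrained cell has $a<1$, so $\operatorname{tr}\mathsf A_t(\mathsf K-1)^+=0$. The weights $(1-b)^+/((1-a)^++(1-b)^+)$ at $(a,b)$ and at $(b,a)$ sum to $1$. Hence, with $\mathsf D_t=\sum_jt_j\mathsf D_j$,
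$$t^T\bar s=\tfrac12\bar y^T\mathsf A_t\bar y=\bar y^T\mathsf D_t\big((1-\mathsf K)^+\big)^{1/2}y\le\tfrac12|\mathsf D_t^T\bar y|^2+\Pi_{\mathsf K}(y).$$
For $b<1<a$, Eqn. (6) gives $(a-1)b^2/(1-b)=ab\,r/(1-r)$, while $r=0$ if $a,b\le1$. By (B.5) and the symmetry of $\nu$,
$$|\mathsf D_t^T\bar y|^2\to\sum_jt_j^2\int\alpha_C^2\,ab\,\frac r{1-r}\,d\nu\ \le\ \sum_jt_j^2\frac{r_C^2}{1-r_C}.$$
The choice $t_j=\psi_j(1-r_C)/r_C$ gives $\liminf\Pi_{\mathsf K}(y)\ge\Pi_{\mathsf R}(\psi)$.

The limit of the integrals is therefore at most
$$e^{-\Pi_{\mathsf R}(\psi)}\int\lambda\,d\mathcal N\big((\mathsf R\wedge1)\psi,\mathsf R\wedge1\big).$$
By (B.2), this equals $\int\lambda\,\rho_\psi^{\mathsf R}\,d\mathcal N(0,\mathsf R)$. ∎

**Step 3: an arbitrary reproduction law.** Let $vh$ denote the vector with entries $v_Ch_k$, and define
$$\Psi(h,s)\triangleq\frac{d\mathcal N(vh,\mathsf R)}{d\mathcal N(0,\mathsf R)}(s)\Big/\rho^{\mathsf R}_{Q_\Sigma}(s).$$
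Eqns. (B.2) and (B.4) give
$$\int\mathbb E\Psi(h^\infty,\cdot)\,\rho_\psi^{\mathsf R}\,d\mathcal N(0,\mathsf R)=\int\rho_\psi^\Sigma\,d\mathcal N(0,\Sigma)\le1\quad\text{for all }\psi,\tag{B.6}$$
$$\mathbb E\log\Psi(h^\infty,\zeta)=\tfrac12\sum_{k\le d}p_k\sum_CI_C-\sum_{k\le d}g_{\mu'}(p_k).\tag{B.7}$$

Take $\delta>0$ and a continuous, compactly supported $\Psi_0$ with $0\le\Psi_0\le\Psi$. Put $f(h,z)\triangleq\delta+\Psi_0(h,S(z))\mathbf 1_{\mathcal T}(z)$ and $P_\Gamma\triangleq\mathcal N(0,\mathsf K+\Gamma)$. Apply Jensen's inequality to $\log\big(\rho_Q^{\mathsf K}\,f\,dP_0/dP_\Gamma\big)$. For every $Q$, this gives
$$\mathbb E\log\rho_Q^{\mathsf K}(Z)\le\mathbb E\,D_{\rm KL}(P_\Gamma\|P_0)-\mathbb E\log f(h,Z)+\log\Big(\delta+\sup_y\int_{\mathcal T}\mathbb E_h\Psi_0(h,S)\,\rho_y^{\mathsf K}\,dP_0\Big).\tag{B.8}$$
We treat the three terms in turn.

- Since $\|\Gamma\|\to0$ uniformly, $D_{\rm KL}(P_\Gamma\|P_0)=(\frac14+o(1))\|\mathsf K^{-1/2}\Gamma\mathsf K^{-1/2}\|_F^2$. By (B1)–(B3), its mean tends to $\frac12\sum_kp_k\int d\nu/(ab)$.
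- By (B.3), $\mathbb E\log f(h,Z)\to\mathbb E\log(\delta+\Psi_0(h^\infty,\zeta))$.
- The functions $\mathbb E_h\Psi_0(h,\cdot)$ converge uniformly to $\mathbb E\Psi_0(h^\infty,\cdot)$. By Lemma B.2 and (B.6), the limit superior of the last term is at most $\log(1+\delta)$.

Let $\Psi_0\uparrow\Psi$ and then $\delta\to0$. By (B.7),
$$\limsup_nG_{\mathsf K}(Z)\le\sum_{k\le d}g_{\mu'}(p_k)+\frac12\Big(\sum_kp_k\int\frac{d\nu}{ab}-\sum_{k\le d}p_k\sum_CI_C\Big).$$
Letting $\epsilon\to0$ and $d\to\infty$ proves that $\limsup_nG_{\mathsf K}(Z)\le\sum_kg_\mu(p_k)$.

We will also need a crude bound. Step 1 with $\eta=\frac12$, followed by the same use of Jensen's inequality with $f\equiv1$, gives
$$0\le G_{\mathsf K}(Z)\le2\,\mathbb E\|\Gamma\|_F^2\qquad\text{whenever }\|\Gamma\|\le\tfrac14\text{ almost surely}.\tag{B.9}$$

### B.3 Achievability: the lower bound on the gain

Here $\mathsf K$ may be singular. We modify the Gaussian law $Q_{\mathsf K}$ in two ways. Roughly, for pairs of modes above the water level we reweight it, and for pairs that straddle the level we rotate its points slightly.

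**Step 1: cells.** Choose $0<\epsilon'\le\epsilon$ so that the region $\{a\vee b>1+\epsilon'\}$ has $\nu$-null boundary, and split this region into cells.

Call a cell a *tilt cell* if its interval lies to the right of $1$. For such a cell, with $I_C=\int_Cd\nu/(ab)$, define $r_C>1$ and $\alpha_C$ by
$$\frac{r_C}{r_C-1}\,I_C=\int_C\frac r{r-1}\,\frac{d\nu}{ab},\qquad\alpha_C\triangleq\sqrt{r_C/I_C}\;\frac{\mathbf 1_C}{ab}.$$

Call the others *rotation cells*. For them, put $m\triangleq1/(ab\vee w)$, $H_C\triangleq\int_Cm\,d\nu$ and $\alpha_C\triangleq m\mathbf 1_C/\sqrt{H_C}$. Then
$$v_C^2=H_C,\qquad r_C=H_C^{-1}\int_Cm\,(r\wedge1)\,d\nu\le1 .$$

In both cases $|r-r_C|\le\epsilon$ on $C$, and $v_C^2=(1+O(\epsilon))\int_Cd\nu/w$. The omitted region has vanishing $\nu/w$-mass as $\epsilon\to0$. Hence $\mu'\to\mu$.

**Step 2: posterior statistics.** Let $\beta(a)\triangleq(a-1)^+/(a\vee1)$ and $\mathsf B\triangleq\beta(\mathsf K)$. Given $z$, let $Y$ have the law
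$$e^{-|z-y|^2/2}\,Q_{\mathsf K}(dy)/q_{Q_{\mathsf K}}(z)=\mathcal N(\mathsf Bz,\mathsf B).$$
For a tilt index $j$, define
$$\tilde{\mathsf A}_j\triangleq\frac{\beta(r_C)}{\beta(a)\beta(b)}\circ\mathsf A_j,\qquad W_j\triangleq\tfrac12\big(Y^T\tilde{\mathsf A}_jY-\operatorname{tr}\tilde{\mathsf A}_j(\mathsf K-1)^+\big).$$
For a rotation index $j$, define
$$\tilde{\mathsf A}_j\triangleq\frac{(a\vee1)(b\vee1)}{(a-1)^++(b-1)^+}\circ\mathsf A_j,\qquad W_j\triangleq(z-Y)^T\tilde{\mathsf A}_jY .$$
All $\tilde{\mathsf A}_j$ are diffuse. Substituting the mean and covariance of $Y$ gives
$$\mathbb E[W_j|z]=\beta(r_C)S_j(z)\ \text{ (tilt)},\qquad\mathbb E[W_j|z]=S_j(z)\ \text{ (rotation)}.\tag{B.10}$$

To find the conditional variances, first let $z\sim\mathcal N(0,\mathsf K)$. Then $Y\sim Q_{\mathsf K}$ and $z-Y\sim\mathcal N(0,\mathsf K\wedge1)$ are independent. By (11) and the disjointness of the cells, distinct $W_j$ are asymptotically uncorrelated.

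On a tilt cell, $\beta(a)\beta(b)=1-1/r$. The definition of $r_C$ therefore gives $\operatorname{Var}W_j\to r_C-1$.

For a rotation index, let $\gamma_C\triangleq\lim_n\mathbb E|\tilde{\mathsf A}_jY|^2$. When $b\le1<a$, the multiplier of $\Delta_k$ in $\tilde{\mathsf A}_j$ is $H_C^{-1/2}/(a-b)$, and $(a-1)(1-b)/(a-b)^2=m(1-r)$. Hence
$$\mathbb E|\tilde{\mathsf A}_jY|^2-\operatorname{Var}W_j=\sum_{i,l}(\tilde{\mathsf A}_j)_{il}^2(1-a_i)^+(a_l-1)^+\to\frac1{H_C}\int_Cm\,(1-r)^+d\nu=1-r_C .$$

Now subtract the variances of the conditional means (B.10). The average conditional covariance of $W$ tends to a diagonal matrix, with entries $\beta(r_C)$ for tilt indices and $\gamma_C-1$ for rotation indices.

Next, write $Y=\mathsf Bz+\mathsf B^{1/2}U$ with $z$ fixed. Each $W_j-\mathbb E[W_j|z]$ is a centered diffuse quadratic form in $U$, plus a term $z^T\mathsf DU$ with $\mathsf D$ diffuse. Take $\mathcal T$ from Lemma B.1(c), applied to these matrices $\mathsf D$ and to the matrices $\mathsf B\tilde{\mathsf A}_j$. On $\mathcal T$, the conditional covariance of $W$ is within $o(1)$ of the average just computed.

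Consequently, if $z_n\in\mathcal T$ and $S(z_n)\to s$, Lemma B.1(b) shows that the $W_j$ converge jointly to independent variables with laws
$$\mathcal N\big(\beta(r_C)s_j,\ \beta(r_C)\big)\ \text{ (tilt)},\qquad\mathcal N(s_j,\ \gamma_C-1)\ \text{ (rotation)}.\tag{B.11}$$
Let superscripts $\mathrm t$ and $\mathrm r$ denote the tilt and rotation coordinates, and write $\tilde{\mathsf A}_\psi\triangleq\sum_j\psi^{\mathrm r}_j\tilde{\mathsf A}_j$. Along the same sequences, $|\tilde{\mathsf A}_\psi Y|^2\to\sum_j\gamma_C(\psi_j^{\mathrm r})^2$ in probability.

**Step 3: the reproduction law.** Let $\varpi(\psi^{\mathrm t},\psi^{\mathrm r})$ be a continuous, compactly supported probability density. Let $\varphi(\psi^{\mathrm t})$ be the density of independent $\mathcal N(0,r_C-1)$ variables. Note that $W^{\mathrm t}$ is a function of $Y$ alone. Draw $(y,\psi^{\mathrm r})$ from the law proportional to
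$$\frac{\varpi(W^{\mathrm t}(y),\psi^{\mathrm r})}{\varphi(W^{\mathrm t}(y))}\,Q_{\mathsf K}(dy)\,d\psi^{\mathrm r},$$
and let $Q$ be the law of $y+\tilde{\mathsf A}_\psi y$. Under $Q_{\mathsf K}$, the vector $W^{\mathrm t}$ converges in law to the density $\varphi$, so the normalizing constant tends to $1$. Expanding the square in $q_Q$ gives
$$\rho_Q^{\mathsf K}(z)=(1+o(1))\int\mathbb E\Big[\frac{\varpi(W^{\mathrm t},\psi^{\mathrm r})}{\varphi(W^{\mathrm t})}\exp\Big((\psi^{\mathrm r})^TW^{\mathrm r}-\tfrac12|\tilde{\mathsf A}_\psi Y|^2\Big)\,\Big|\,z\Big]\,d\psi^{\mathrm r}.$$

In the limit (B.11), a rotation coordinate contributes the factor $e^{\psi_js_j-\psi_j^2/2}$. A tilt coordinate contributes the ratio of the densities of $\mathcal N(\beta(r_C)s_j,\beta(r_C))$ and $\mathcal N(0,r_C-1)$ at $\psi_j$. The product of all these factors is exactly $\rho^{\mathsf R}_\psi(s)$. By Fatou's lemma,
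$$\liminf_n\rho_Q^{\mathsf K}(z_n)\ge\rho_\varpi^{\mathsf R}(s)\qquad\text{whenever }z_n\in\mathcal T\text{ and }S(z_n)\to s .$$
Since $S(Z)$ is tight, it follows that $\rho_Q^{\mathsf K}(Z)\ge\rho^{\mathsf R}_\varpi(S(Z))-o(1)$ in probability.

Finally, use the reproduction law $(1-\delta)Q+\delta Q_{\mathsf K}$, for which $\log\rho\ge\log\delta$. By (B.3) and Fatou's lemma,
$$\liminf_nG_{\mathsf K}(Z)\ge\mathbb E\log\big((1-\delta)\rho_\varpi^{\mathsf R}(\zeta)+\delta\big).$$
Let $\varpi\to Q_\Sigma$ weakly, apply Fatou's lemma again, and let $\delta\to0$. By (B.4), the bound becomes $\sum_{k\le d}g_{\mu'}(p_k)$. Letting $\epsilon\to0$ and $d\to\infty$ completes the proof of Thm. 2. ∎

## Appendix C. Proof of Thm. 1

For $\theta>0$, define
$$\mathcal L_\sigma(\theta)\triangleq\lim_n\tfrac1nL\big(Z^n/\sqrt\theta\big),\qquad\mathcal L_0(\theta)\triangleq\int F(a/\theta)\,N(da),$$
and let $\kappa_\theta$ be the right side of (9) at level $\theta$. We first prove that
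$$\mathcal L_\sigma(\theta_\sigma)-\mathcal L_0(\theta_\sigma)=\kappa_\theta\,\sigma+o(\sigma)\qquad\text{whenever }\theta_\sigma\to\theta>0.\tag{C.1}$$
The pair spectrum is unchanged when $c$ and $\theta$ are multiplied by the same constant, so we may take $\theta=1$. We absorb the factor $\theta_\sigma^{-1/2}\to1$ into $X$, which changes none of the limits below. Write $\bar e(p)\triangleq\int_0^1e_{\mu_\phi}(p)\,d\phi$.

### C.1 One block

Fix $\ell\ge2$ and let $n=\lfloor\ell/\sigma\rfloor$. For $\iota\in\{0,1\}$, define
$$x_i\triangleq\iota\sqrt\sigma\,U+\sigma(\xi_1+\dots+\xi_i),\qquad Z^{\iota,\phi}\triangleq\big(X(\phi+iT_s+x_i)\big)_{0\le i<n}.$$
Thus $\iota=0$ describes a known initial phase, and $\iota=1$ an approximately known one. Let $p^\iota_1\ge p_2^\iota\ge\cdots$ be the eigenvalues of the kernel $\iota\ell+\ell^2(u\wedge u')$ on $L^2[0,1]$, and let $f_k$ be its continuous orthonormal eigenfunctions.

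**Lemma C.1.** *As $\sigma\to0$,*
$$\int_0^1\big(L(Z^{\iota,\phi})-\operatorname{tr}F(\mathsf K_n(\phi))\big)\,d\phi\ \to\ \sum_k\bar e(p_k^\iota).$$

*Proof.* Fix $\phi$ with $\nu_\phi(\{(1,1)\})=0$. By Lemma 1, this excludes only a null set. Write $\mathsf K=\mathsf K_n(\phi)$, and let $\mathsf K+\Gamma$ be the covariance of $Z^{\iota,\phi}$ given $x$. Matrix entries in this proof refer to the time basis. The entries of $\Gamma$ are bounded and vanish for $|i-j|\ge\tau$.

We have $\mathbb Ex_i=0$ and $\mathbb Ex_i^4=O(\sigma^2)$, and within the band $\mathbb E(x_i-x_j)^2=O(\sigma^2)$. The second derivatives of $c$ are bounded and uniformly continuous. Taylor's formula gives, uniformly in the band and in $\phi$,
$$\Gamma_{ij}=\tfrac12(x_i+x_j)\mathsf K'_{ij}+O\big(|x_i-x_j|+x_i^2+x_j^2\big),\tag{C.2}$$
$$\mathbb E\Gamma_{ij}=\tfrac12\,\mathbb E[x_i^2]\,\mathsf K''_{ij}+o(\sigma).\tag{C.3}$$
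The error in (C.2) has mean squared Frobenius norm $O(n\sigma^2)\to0$. Define
$$h_k\triangleq\frac1{\sqrt n}\sum_if_k(i/n)x_i,\qquad(\Delta_k)_{ij}\triangleq\frac{f_k(i/n)+f_k(j/n)}{2\sqrt n}\,\mathsf K'_{ij}.$$
We check the hypotheses of Thm. 2.

*(B1).* Each $\Delta_k$ is diffuse. Since the matrices are banded and the $f_k$ are uniformly continuous,
$$\operatorname{tr}(\mathsf K^p\Delta_k\mathsf K^q\Delta_l)=\frac1n\sum_if_k(i/n)f_l(i/n)\,(\mathsf K^p\mathsf K'\mathsf K^q\mathsf K')_{ii}+o(1).$$
By (A.1), Eqn. (11) holds with $\nu=\nu_\phi$ for polynomials, and hence for continuous functions.

*(B2).* Uniformly in $i$ and $j$, we have $n\,\mathbb Ex_ix_j=\iota\ell+\ell^2(i\wedge j)/n+o(1)$. Riemann sums give $\mathbb Eh_kh_l\to\delta_{kl}p_k^\iota$. Each $\xi_i$ enters $h_k$ with a coefficient $O(\sqrt\sigma)$, so Lyapunov's central limit theorem applies.

*(B3).* The same Riemann sums give
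$$\mathbb E\sum_i\Big(x_i-n^{-1/2}\sum_{k\le d}h_kf_k(i/n)\Big)^2\to\sum_{k>d}p_k^\iota .$$
Together with (C.2), this proves the approximation in (B3).

To obtain the uniform bound on $\|\Gamma\|$, replace $\Gamma$ by $0$ on the event $\max_i|x_i|>\sigma^{1/8}$. By Doob's inequality for fourth moments, this event has probability $O(\sigma^{3/2})=o(1/n)$. Apply (2) with $V$ its indicator. It follows that the replacement changes $L(Z^{\iota,\phi})$ by $o(1)$, uniformly in $\phi$. It also changes $\operatorname{tr}(F'(\mathsf K)\mathbb E\Gamma)$ and the expectation in (B3) by $o(1)$.

By (C.3), (A.1) and polynomial approximation of $F'$,
$$\operatorname{tr}\big(F'(\mathsf K)\mathbb E\Gamma\big)\to\tfrac12\,s_\phi(F')\int_0^1(\iota\ell+\ell^2u)\,du=\tfrac12\,s_\phi(F')\sum_kp_k^\iota .$$
Thm. 2 now gives
$$L(Z^{\iota,\phi})-\operatorname{tr}F(\mathsf K)\to\sum_ke_{\mu_\phi}(p_k^\iota)+\tfrac12\big(s_\phi(F')-H_\phi\big)\sum_kp_k^\iota .$$
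By (B.1), (B.9), (C.2) and (C.3), the left side is bounded uniformly in $\phi$. We may therefore integrate over $\phi$, and the last term vanishes by (A.3). ∎

### C.2 From blocks to the process

In this subsection, the constants in $O(\cdot)$ depend on neither $\ell$ nor $\sigma$.

For the ideal clock, apply (3) to consecutive blocks, and also to blocks separated by $\tau$ samples, which are independent. Averaging over $\phi$ gives
$$n\mathcal L_0\le\int_0^1\operatorname{tr}F(\mathsf K_n(\phi))\,d\phi\le(n+\tau)\mathcal L_0 .\tag{C.4}$$

*Converse.* Retain blocks of $n$ samples separated by $\tau$ samples. Given the phase at which a block starts, the block is independent of all earlier blocks. By (3) and (2),
$$(n+\tau)\mathcal L_\sigma\ge\int_0^1L(Z^{0,\phi})\,d\phi .$$
Since $\mathcal L_\sigma$ is bounded, Lemma C.1 and (C.4) give
$$\liminf_{\sigma\to0}\,n(\mathcal L_\sigma-\mathcal L_0)\ge\sum_k\bar e(p_k^0)-O(1).\tag{C.5}$$

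*Achievability.* Use consecutive blocks, and introduce the side information $V_j\triangleq t_{jn}-\sqrt\sigma\,U_j$. The increments of $V_j$ have variance $n\sigma^2+2\sigma$. Given the sampling instants, the $V_j$ are independent Gaussians of variance $\sigma$. By the Gaussian entropy bound, their information about the instants, and hence about the samples, is asymptotically at most $\frac12\log(\ell+2)$ per block.

The true phase is uniform, so $U_j$ is independent of $V_j\bmod1$. Given $V_j\bmod1=\phi$, block $j$ therefore has the law of $Z^{1,\phi}$. By (2) and (3),
$$n\mathcal L_\sigma\le\int_0^1L(Z^{1,\phi})\,d\phi+\tfrac12\log(\ell+2).$$
The kernels for $\iota=1$ and $\iota=0$ differ by a positive rank-one term. Thus $p^1_{k+1}\le p^0_k$, and also $p_1^1\le\ell+\ell^2$. Lemma C.1, (7) and (C.4) give
$$\limsup_{\sigma\to0}\,n(\mathcal L_\sigma-\mathcal L_0)\le\sum_k\bar e(p_k^0)+O(\log\ell).\tag{C.6}$$

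*The limit $\ell\to\infty$.* The eigenvalues of the Brownian kernel are $p_k^0=\omega_k^{-2}$, with $\omega_k=(k-\frac12)\pi/\ell$. By Lemma 2, the function $\bar e(\omega^{-2})$ is nonincreasing and integrable on $(0,\infty)$. Hence
$$\frac1\ell\sum_k\bar e(p_k^0)\to\frac1\pi\int_0^\infty\bar e(\omega^{-2})\,d\omega=\kappa_\theta ,$$
where the equality is (8). Since $n\sigma\to\ell$, dividing (C.5) and (C.6) by $\ell$ and letting $\ell\to\infty$ proves (C.1).

### C.3 From the Lagrangian to the RDF

We return to the unscaled source and fix $D\in(0,D_{\max})$, with water level $\theta$. For $s>0$ and $\sigma\ge0$, put $\Phi_\sigma(s)\triangleq\mathcal L_\sigma(1/(2s))-sD$.

For $\sigma>0$, subadditivity and the coding theorem give $\mathcal L_\sigma(1/(2s))=\inf_{D'}\{R_\sigma(D')+sD'\}$. So $\Phi_\sigma$ is concave, and convex duality gives $R_\sigma(D)=\sup_s\Phi_\sigma(s)$.

The function $\Phi_0$ has derivative $\int\big(a\wedge\frac1{2s}\big)N(da)-D$. Its unique maximizer is therefore $s_0=1/(2\theta)$, and $\Phi_0(s_0)=R_0(D)$. By (C.1), $\Phi_\sigma\to\Phi_0$ pointwise. By concavity, $\Phi_\sigma$ has a maximizer $s_\sigma$ for small $\sigma$, and $s_\sigma\to s_0$.

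Applying (C.1) first at $s_0$ and then along $s_\sigma$, we obtain
$$R_\sigma(D)\ge\Phi_\sigma(s_0)=R_0(D)+\kappa_\theta\sigma+o(\sigma),$$
$$R_\sigma(D)=\Phi_\sigma(s_\sigma)=\Phi_0(s_\sigma)+\kappa_\theta\sigma+o(\sigma)\le R_0(D)+\kappa_\theta\sigma+o(\sigma).$$
This proves the expansion. The bounds (10) follow from (7), (8) and the integrals
$$\frac1\pi\int_0^\infty\tfrac12\log\Big(1+\frac H{\omega^2}\Big)d\omega=\frac{\sqrt H}2,\qquad\frac1\pi\int_0^\infty F\Big(\frac H{\omega^2}\Big)d\omega=\frac{2\sqrt H}\pi .$$
This completes the proof of Thm. 1. ∎
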